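\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hM}{\hat h_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\title[MaxTSP in logarithmic and higher dimension]{Average cost of the Euclidean Maximum Traveling Salesman Problem in logarithmic and higher dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compute the asymptotic average cost of the longest and of the shortest tour through $N$ independent uniform points of $[0,1]^d$, when an edge costs a nonzero power of its Euclidean length, $N\to\infty$, and $d$ is at least a fixed positive multiple of $\log N$. The leading term is determined by the internal energy of the one-dimensional problem, at the temperature where its entropy deficit per city is $(\log N)/d$. We also obtain the logarithmic and the constant correction. The constant is the sum of a random-link cavity value and of an explicit trace due to the geometry of the cube. For positive powers of $\ell_r$ distances, we find the leading term of the maximal cost for all relative growths of $N,d\to\infty$. For the Manhattan distance it has a freezing transition at $N=2^d$.
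\end{abstract}

\maketitle

\section{Introduction}

Most exact results on the random Traveling Salesman Problem concern independent edge weights. For this random-link model, statistical mechanics predicted the average optimal cost~\cite{VM,KM}, and the predictions have been proved~\cite{W10,W09}, following Aldous's solution of the assignment problem~\cite{Aldous}.

Less is known when the cities are random points of $[0,1]^d$, because the weights are then correlated. For the shortest tour (MinTSP) at fixed $d$ there is a limit constant~\cite{BHH}, whose behavior as $d\to\infty$ is known at leading order~\cite{Rhee} and has been compared with the random-link value~\cite{Cerf}; see also~\cite{MP,Penrose} for matchings and trees. In these works $N\to\infty$ is taken first, so the boundary of the cube plays no role. For the longest tour (MaxTSP), the leading term in the square was found in~\cite{DFM}. In $d=1$ the optimal cycles can be described explicitly. This was used in~\cite{CDMV} for the MinTSP, and recently by Caracciolo and Vanoni~\cite{CV} for the MaxTSP. With edge cost $|x-y|^r$, they find a maximal cost per city which tends to $1/(r+1)$ for $r>1$ and to $2^{-r}$ for $0<r<1$. They present $d=1$ and very large $d$ as the two tractable extremes of the subject.

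In this paper we connect the two extremes. We show that the optimum in high dimension is governed by the one-dimensional problem at a \emph{positive temperature}. Let $U(\beta)$ be the internal energy per city of the one-dimensional problem with cost $(x-y)^2$ at inverse temperature $\beta$, and let $R(\beta)$ be its entropy deficit per city. Choose $\beta>0$ so that
\be\label{beta}
d\,R(\beta)=\log N .
\ee
If $N\to\infty$ and $\log N=O(d)$, we prove that the average length of the longest tour is
\[
N\sqrt{dU}\left[1+\frac{-\frac12\log(2\pi\beta^2U'd)+\kappa+\Delta(\beta)+o(1)}{2\beta Ud}\right].
\]
Here $\Delta$ is a trace built from the one-dimensional model, and
\be\label{kappa}
\kappa=2\gamma+\log2-2,
\ee
where $\gamma$ is Euler's constant. The last terms are on the scale of the gaps between the best links of a city, so they depend on the combinatorial constraints of the problem. The same theorem covers the MinTSP, all nonzero powers of the Euclidean distance, and other norms.

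For the MaxTSP with $N,d\to\infty$, three regions appear:
\begin{enumerate}
\item[i)] $d\gg\log N$, where $\beta\to0$ and the geometric constant $\Delta$ disappears;
\item[ii)] $d$ proportional to $\log N$, where $\beta$ stays finite for the Euclidean distance;
\item[iii)] $d\ll\log N$, where the temperature vanishes and the constants of~\cite{CV} are recovered. In this region we determine only the leading term.
\end{enumerate}

Parts of the formula have antecedents. The leading term is a distortion-rate function with both marginals prescribed, as in~\cite{SLY,BWO}, and a correction proportional to $(\log d)/d$ is familiar in source coding~\cite{ZYW}. The number $\kappa$ was obtained by the cavity method in~\cite{Cerf}, for independent links with an exponential density, and tested in~\cite{PM}. We use Aldous's construction on the Poisson weighted tree~\cite{Aldous}, the relation between cavity fields and linear programming (see~\cite{BBCZ}), reverse hypercontractivity~\cite{MOS}, and the fingerprint argument of Kleitman and Winston~\cite{KW}. To our knowledge, the expansion for geometric tours and the term $\Delta$ are new. There are two main difficulties. The cities are not statistically equivalent, even after their mean effect on the weights has been removed. Moreover, paths must be joined into a tour at a negligible cost, without the independent edges available in~\cite{Frieze}.

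Section~\ref{problem} defines the problem and states the general result. In Section~\ref{lemmas} we derive a local limit theorem from a comparison of matchings of four points, and use it to join paths. In Section~\ref{reduction} we make the cities equivalent, and in Section~\ref{solution} we solve the resulting problem. Section~\ref{AOC} gives the average cost in the three regions, and Section~\ref{end} concludes. Appendix~\ref{AppA} proves an inequality, and Appendix~\ref{AppB} explains the thermal interpretation of $U$ and $R$.

\section{The problem}\label{problem}

Let $x_1,\dots,x_N$ be independent points with the uniform law $\nu$ on $[0,1]^d$. Let $\phi:[0,1]^2\to\mathbb R$ be bounded, measurable and symmetric, and let $f:\mathbb R\to\mathbb R$ be bounded and nondecreasing. The edges of the complete graph on $[N]=\{1,\dots,N\}$ have weights $w_{ij}=w(x_i,x_j)$, where
\be
w(x,y)=f\Big(\frac1d\sum_{k=1}^d\phi(x^k,y^k)\Big).
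\ee
A Hamiltonian cycle $h$ has cost $E(h)=\sum_{\{i,j\}\in h}w_{ij}$, and $\hM$ is a cycle of maximal cost. The choice $\phi(x,y)=|x-y|^r$, with $f(s)=s^{p/r}$ on $[0,1]$ and $p,r>0$, gives $w=d^{-p/r}\|x-y\|_r^p$.

Our assumption on $\phi$ concerns the difference between two matchings of four points.
\begin{enumerate}
\item[(H)] For $x,y,x',y'$ independent and uniform in $[0,1]$, the law of
\[
\Theta=\phi(x,y)+\phi(x',y')-\phi(x,y')-\phi(x',y)
\]
has a nonzero absolutely continuous part.
\end{enumerate}
This holds for $\pm|x-y|^r$ and every $r>0$. Indeed, on $x<y<x'<y'$ the quantity $\Theta$ is the parallel cost minus the nested cost of~\cite{CV}, and its derivative in $y$ does not vanish.

We now introduce the one-dimensional model. A prime on a function of $\beta$ denotes its derivative.

\begin{lem}\label{oneD}
There is a family of bounded functions $u=u_\beta$ on $[0,1]$, analytic in $\beta\in\mathbb R$ for the uniform norm, with $u_0=0$, such that
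\be\label{q}
q(x,y)=e^{\beta\phi(x,y)-u(x)-u(y)}\qquad\text{satisfies}\qquad\int_0^1q(x,y)\,dy=1 .
\ee
Moreover $|\log q|\le3|\beta|\osc\phi$. Set
\[
U=\iint q\,\phi,\qquad R=\iint q\log q,\qquad\chi=\iint q\,[\phi(x,y)-u'(x)-u'(y)]^2 .
\]
Then $U'=\chi$ and $R'=\beta\chi$, and $\chi>0$ under {\rm(H)}.
\end{lem}

\begin{proof}
Any bounded solution satisfies $u(x)=\log\int e^{\beta\phi(x,y)-u(y)}dy$, so $\osc u\le|\beta|\osc\phi$. Since $q$ has mean one, the bound on $\log q$ follows. Thus $q\ge\delta$ for some $\delta\in(0,1)$, uniformly for bounded $\beta$. The operator $T$ with kernel $q$ can be written
\be\label{doeblin}
T=\delta\Pi+(1-\delta)\widetilde T,
\ee
where $\Pi$ takes the mean and $\widetilde T$ is doubly stochastic. On functions of mean zero, $T$ therefore has norm at most $1-\delta$, both uniformly and in $L^2$. The linearization of~\eqref{q} in $u$ is $-(1+T)$, which has a bounded inverse. The implicit function theorem gives an analytic branch through $u_0=0$. Its derivative is bounded for bounded $\beta$, so it extends to all of $\mathbb R$.

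Differentiation of~\eqref{q} shows that $(\log q)'=\phi(x,y)-u'(x)-u'(y)$ is orthogonal, under $q$, to all functions of one variable. This gives $U'$ and $R'$. If $\chi=0$, then $\Theta=0$ almost surely, contrary to (H).
\end{proof}

Let $H(\varpi)$ be the relative entropy of a law $\varpi$ on $[0,1]^2$ with respect to Lebesgue measure. Positivity of the entropy relative to $q$ gives
\be\label{gibbs}
\beta U-R=\max_\varpi\Big[\beta\int\phi\,d\varpi-H(\varpi)\Big],
\ee
where $\varpi$ ranges over laws with uniform marginals.

Define
\be
v=\frac1\beta\Big(u-\int u\Big),\qquad g=\frac{\beta v'}{\sqrt\chi},\qquad\lambda=\frac{\beta f''(U)}{f'(U)},
\ee
with $v$ extended analytically to $\beta=0$. On the space $L^2_0$ of square integrable functions of mean zero, consider the self-adjoint Hilbert--Schmidt operators
\be
A=T(1-T^2)^{-1},\qquad P=\lambda\,v\otimes v-g\otimes g .
\ee
The geometric constant is
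\be\label{Delta}
\Delta(\beta)=\tr P+\tr\Psi(A+P)-\tr\Psi(A),
\ee
where
\[
\Psi(b)=\frac{\sqrt{1+4b^2}-1}{2}-\frac12\log\frac{\sqrt{1+4b^2}+1}{2}.
\]
The function $\Psi(b)/b^2$ is continuous, so $\tr\Psi$ is finite and continuous for the Hilbert--Schmidt norm. Under the assumptions below, $\Delta$ is thus continuous, and $\Delta(0)=0$.

\begin{thm}\label{main}
Assume {\rm(H)} and fix $\beta_0>0$. Suppose that $f$ is $C^3$, with $f'>0$, in a neighborhood of $[U(0),U(\beta_0)]$. Let $N\to\infty$ and let $d=d(N)\ge(\log N)/R(\beta_0)$ be arbitrary. If $\beta\in(0,\beta_0]$ solves~\eqref{beta}, then
\be\label{formula}
\frac{\E[E(\hM)]}{N}=f(U)+\frac{f'(U)}{\beta d}\Big[-\frac12\log(2\pi\beta^2\chi d)+\kappa+\Delta(\beta)+o(1)\Big].
\ee
\end{thm}

\section{The main Lemmas}\label{lemmas}

Until the end of the proof we work under the assumptions of Theorem~\ref{main}, with $N$ large. Positive constants $c,C$ may depend on $\phi,f,\beta_0$ and may change from line to line. Put
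\[
n=\beta^2\chi d,\qquad m=\tfrac12\log(2\pi n).
\]
Since $R$ is comparable to $\beta^2$, we have $c\log N\le n\le C\log N$, and also $n\le C\beta d$.

Let $\zeta=(\log q)'/\sqrt\chi$. This function is uniformly bounded, and
\be\label{orth}
\int q\,\zeta\,dy=0,\qquad\iint q\,\zeta^2=1 .
\ee
The definitions give the two identities
\begin{align}
\log q-R&=\beta\sqrt\chi\,[\zeta(x,y)+g(x)+g(y)],\label{id1}\\
\phi-U&=\beta^{-1}(\log q-R)+v(x)+v(y).\label{id2}
\end{align}
For $x,y\in[0,1]^d$, let $G(x)$, $V(x)$ and $Z(x,y)$ be the sums of $g(x^k)$, $v(x^k)$ and $\zeta(x^k,y^k)$ over $k$, divided by $\sqrt d$. Set
\be\label{Y}
\begin{split}
Y(x,y)&=\sum_{k=1}^d\log q(x^k,y^k)-\log N+m\\
&=\sqrt n\,[Z(x,y)+G(x)+G(y)]+m .
\end{split}
\ee
Let $Q$ be the law of $(x,y)$ with density $\prod_kq(x^k,y^k)$. We write $Q[\cdot]$ and $\nu^2[\cdot]$ for integrals. Then
\be\label{tilt}
N\,d\nu^2=\sqrt{2\pi n}\,e^{-Y}dQ .
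\ee
Finally, we rescale the weights:
\be\label{W}
W(x,y)=\frac{\beta d}{f'(U)}[w(x,y)-f(U)]-\beta\sqrt d\,[V(x)+V(y)]+m .
\ee
The terms in $V$ have the same sum on every Hamiltonian cycle, so $W$ and $w$ have the same optimal cycles.

\begin{lem}\label{weights}
We have $W=\omega_N(Y,V(x)+V(y))$, where $\omega_N(t,\sigma)$ is nondecreasing in $t$ and equals $t+\lambda\sigma^2/2+o(1)$ uniformly on compact sets. The positive and negative parts satisfy
\be\label{dom}
W_\pm\le C\,[1+Y_\pm+V(x)^2+V(y)^2].
\ee
\end{lem}

\begin{proof}
By~\eqref{id2}, the argument of $f$ is $U+s$, with $s=(t-m)/(\beta d)+\sigma/\sqrt d$. This defines $\omega_N$ on $\mathbb R^2$ and proves monotonicity. Also,
\[
\omega_N(t,\sigma)-t=\frac{\beta d}{f'(U)}\,[f(U+s)-f(U)-f'(U)s].
\]
On compact sets $\sqrt d\,s=\sigma+O(m/\sqrt n)$, and Taylor's formula gives the expansion. For all $s$ the bracket has modulus at most $C\min(|s|,s^2)$. Hence
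\[
|\omega_N-t|\le C\min\big(|t-m|,(t-m)^2/n\big)+C\sigma^2\le C(1+|t|+\sigma^2).
\]
Together with monotonicity, used to compare $t$ with $0$, this proves~\eqref{dom}.
\end{proof}

The next Lemma says that $Z$ behaves as an independent Gaussian variable, even when tested against arbitrary functions of each endpoint.

\begin{lem}\label{operator}
For complex functions $a(x),b(y)$ of modulus at most one, and $\theta\in\mathbb R$,
\begin{align}
|Q[ab\,e^{i\theta Z}]|&\le e^{-c\min(\theta^2,d)},\label{op1}\\
|Q[ab\,e^{i\theta Z}]-e^{-\theta^2/2}Q[ab]|&\le Cd^{-1/2}e^{-c\theta^2}+2e^{-cd}.\label{op2}
\end{align}
\end{lem}

\begin{proof}
Let $T_\tau$ and $K_\tau$ be the operators on $L^2[0,1]$ with kernels $qe^{i\tau\zeta}$ and $e^{i\tau\zeta}$. With $\tau=\theta/\sqrt d$, the quantity in~\eqref{op1} is a matrix element of $T_\tau^{\otimes d}$. By (H),
\[
\|K_\tau\|^4\le\tr(K_\tau K_\tau^*)^2=\E\,e^{i\tau\Theta/\sqrt\chi}\le1-c\min(\tau^2,1).
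\]
By~\eqref{doeblin}, $\|T_\tau\|\le\delta\|K_\tau\|+1-\delta$. This proves~\eqref{op1}.

Put $\varrho=c_0\sqrt d/(1+|\theta|)^3$, with $c_0$ small. If $\varrho\le1$, then~\eqref{op2} follows from~\eqref{op1}, after decreasing $c$. Otherwise $|\tau|\le1$. By~\eqref{orth}, the operator $X=e^{\tau^2/2}T_\tau-T$ satisfies
\[
\|X\|\le C|\tau|,\qquad\|X1\|+\|X^*1\|\le C\tau^2,\qquad|\langle1,X1\rangle|\le C|\tau|^3 .
\]
For complex $|z|\le\varrho$, write $T+zX$ in blocks corresponding to the constants and to $L^2_0$. The diagonal blocks have norms at most $1+C/d$ and $1-\delta/2$, and the other two have norms at most $C/\sqrt d$. It follows that $\|T+zX\|\le1+C/d$. Thus $(T+zX)^{\otimes d}$ is bounded by a constant on this disc, and Schwarz's lemma gives
\[
\|e^{\theta^2/2}T_\tau^{\otimes d}-T^{\otimes d}\|=\|(T+X)^{\otimes d}-T^{\otimes d}\|\le C/\varrho .
\]
Multiplication by $e^{-\theta^2/2}$ proves~\eqref{op2}.
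\end{proof}

\begin{lem}\label{LLT}
Let $a(x),b(y)$ take values in $[0,1]$, and put
\[
I(a,b)=Q\big[ab\,e^{-(G(x)+G(y))^2/2}\big].
\]
For smooth compactly supported $\psi$ and all $t\in\mathbb R$,
\begin{gather}
\Big|\sqrt{2\pi n}\,Q[ab\,\psi(Y-t)]-I(a,b)\int\psi\Big|\le C_\psi\frac{|t|+\log n}{\sqrt n},\label{llt1}\\
N\nu^2(Y>t)\le Ce^{-t}.\label{llt2}
\end{gather}
For fixed $t$, uniformly in $a,b$,
\be\label{llt3}
N\nu^2[ab\,\one_{Y>t}]=e^{-t}I(a,b)+o(1).
\ee
\end{lem}

\begin{proof}
By Fourier inversion and~\eqref{Y}, the first term in~\eqref{llt1} is
\[
\frac1{\sqrt{2\pi}}\int\hat\psi(\theta/\sqrt n)\,e^{i\theta(m-t)/\sqrt n}\,Q\big[ae^{i\theta G(x)}\,be^{i\theta G(y)}\,e^{i\theta Z}\big]\,d\theta .
\]
By~\eqref{op2}, replacing $e^{i\theta Z}$ by $e^{-\theta^2/2}$ changes this by at most $C_\psi(d^{-1/2}+\sqrt n\,e^{-cd})$. Replacing then the first two factors by $\hat\psi(0)$ changes it by at most $C_\psi(1+|m-t|)/\sqrt n$. The remaining integral is $\hat\psi(0)I(a,b)$, which proves~\eqref{llt1}.

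By~\eqref{op1}, the displayed integral is also bounded uniformly in $t$. Taking $\psi\ge\one_{[0,1]}$ and using~\eqref{tilt}, we get $N\nu^2(t\le Y\le t+1)\le Ce^{-t}$, and summation gives~\eqref{llt2}. For~\eqref{llt3}, discard large $Y$ by~\eqref{llt2}, approximate $e^{-s}\one_{s>t}$ from above and below by smooth functions, and use~\eqref{tilt} and~\eqref{llt1}.
\end{proof}

\begin{lem}\label{cycles}
For fixed $t\in\mathbb R$ and $k\ge3$,
\[
N^{k-1}\,\nu^k\big(Y(x_i,x_{i+1})>t\text{ for all }i\bmod k\big)\longrightarrow0 .
\]
\end{lem}

\begin{proof}
Apply~\eqref{tilt} to the first $k-1$ edges. The quantity is at most $(\sqrt{2\pi n}\,e^{-t})^{k-1}$ times the probability that $Y(x_1,x_k)>t$, when the coordinate pairs are independent with density $\bar q$, the kernel of $T^{k-1}$. Apply~\eqref{doeblin} to one factor of $T^{k-1}$. Convexity of entropy, and its decrease under doubly stochastic operators, give
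\[
\iint\bar q\log q\le\iint\bar q\log\bar q\le(1-\delta)R .
\]
Thus $Y(x_1,x_k)$ has mean at most $m-\delta\log N$. Since $|\log q|\le C\beta$, Hoeffding's inequality bounds the probability by $e^{-cn}$.
\end{proof}

To join paths, we need good edges inside every set which is not too small. We start from the following consequence of reverse hypercontractivity~\cite{MOS}, proved in Appendix~\ref{AppA}:
\be\label{reverse}
Q(\Omega\times\Omega)\ge\nu(\Omega)^C\qquad\text{for every measurable }\Omega\subset[0,1]^d .
\ee

\begin{lem}\label{dense}
There are constants $c_1,C_1>0$ with the following property. Define
\[
t(a)=\begin{cases}C_1\log(1/a)&\text{for }n^{-c_1}\le a\le1/4,\\2(\log n)^3&\text{for }n^{-3}\le a<n^{-c_1}.\end{cases}
\]
If $\nu(\Omega)\ge a$, then $N\nu^2\big((\Omega\times\Omega)\cap\{Y>-t(a)\}\big)>a^{-2}$.
\end{lem}

\begin{proof}
By Hoeffding's inequality, $G^2\le C\log(1/a)$ on a subset of $\Omega$ of measure at least $a/2$. Applying~\eqref{reverse} to this subset gives $I(\one_\Omega,\one_\Omega)\ge a^{C_2}$, for a constant $C_2\ge1$. Take $c_1=1/(4C_2)$ and $C_1=C_2+4$. In the first range of $a$, use~\eqref{llt1} with $0\le\psi\le\one_{(0,1)}$ and $\int\psi=1/2$. We obtain
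\[
\sqrt{2\pi n}\,Q\big((\Omega\times\Omega)\cap\{0<Y+t(a)<1\}\big)\ge a^{C_2}/4,
\]
and~\eqref{tilt} gives the claim.

In the second range the error in~\eqref{llt1} is too large, and we use analyticity instead. Put $L=\log n$ and consider the entire function
\[
\Phi(z)=Q\Big[\one_{\Omega\times\Omega}\exp\Big(-\frac{(Y-z\sqrt n)^2}{2L^2}\Big)\Big].
\]
We have $Q(\Omega\times\Omega)\ge n^{-C}$. By Hoeffding's inequality, at least half of this mass lies in $|Y|\le\varrho\sqrt n$, where $\varrho=C\sqrt L$ with $C$ large. Dividing this range into unit intervals, we find a real $z_0$ with $|z_0|\le\varrho$ and $\Phi(z_0)\ge n^{-C}$.

If $\theta$ is a centered Gaussian variable of variance $n/L^2$, then
\[
\Phi(z)=\E_\theta\big[e^{-i\theta z}\,Q[\one_{\Omega\times\Omega}\,e^{i\theta Y/\sqrt n}]\big].
\]
By~\eqref{op1}, for $|z|\le5\varrho$,
\[
|\Phi(z)|\le e^{C|z|^2}+e^{n|z|^2/(2L^2)-cd}\le n^C .
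\]
Interpolate $\Phi$ by a polynomial at the nodes $z_j=-(L^3+j)/\sqrt n$, $1\le j\le k$. The error at $z_0$ is
\[
\frac1{2\pi i}\oint_{|z|=5\varrho}\frac{\Phi(z)}{z-z_0}\prod_{j=1}^k\frac{z_0-z_j}{z-z_j}\,dz .
\]
Its modulus is at most $n^C2^{-k}$, which is less than $\Phi(z_0)/2$ for a suitable $k=O(L)$. Each Lagrange basis polynomial has modulus at most $(2\varrho\sqrt n)^k\le e^{CL^2}$ at $z_0$. Therefore $\Phi(z_j)\ge e^{-CL^2}$ for some $j\ge1$.

Outside $-2L^3<Y<-L^3/2$, the integrand defining $\Phi(z_j)$ is at most $e^{-L^4/8}$. So the part of $\Omega\times\Omega$ in this window has $Q$-measure at least $e^{-CL^2}$. By~\eqref{tilt}, its measure under $N\nu^2$ is at least $e^{L^3/2-CL^2}>n^6\ge a^{-2}$.
\end{proof}

\begin{lem}\label{patch}
Fix a sufficiently small $\varepsilon>0$. Consider a random partition of $[N]$ into paths, possibly of length zero, which may depend on the points. If the expected number of paths is at most $\varepsilon N$, they can be completed to a Hamiltonian cycle by edges for which
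\[
\E\sum Y_-\le\big(C\varepsilon\log(1/\varepsilon)+o(1)\big)N .
\]
\end{lem}

\begin{proof}
Fix $a\in[n^{-3},\varepsilon]$, and let $\mathcal N(x)=\{y:Y(x,y)>-t(a)\}$. We claim that, with probability at least $1-e^{-aN/6}$, every set of at least $3aN$ cities contains two neighbors for this relation.

For $K\subset[N]$, let $B_K$ be the complement of $\bigcup_{i\in K}\mathcal N(x_i)$, and let
\[
\Omega_K=\{x\in B_K:\nu(\mathcal N(x)\cap B_K)\le1/(a^2N)\}.
\]
Lemma~\ref{dense} implies $\nu(\Omega_K)<a$. Suppose that $J\subset[N]$ contains no two neighbors. Start from $K=\emptyset$, and add to $K$ any $i\in J\setminus K$ with $x_i\notin\Omega_K$, as long as there is one. Such an $x_i$ lies in $B_K$, so each addition decreases $\nu(B_K)$ by more than $1/(a^2N)$. At the end $|K|\le a^2N$, and all cities of $J\setminus K$ lie in $\Omega_K$.

For a fixed $K$, the other cities are independent of $\Omega_K$. The probability that at least $2aN$ of them lie in it is at most $e^{-aN/3}$. There are at most $(e/a^2)^{a^2N}\le e^{aN/6}$ choices of $K$, and the claim follows. In particular, outside an event of probability $Ne^{-cN/n^3}$, it holds for all $a\in[n^{-3},\varepsilon]$ of the form $j/(3N)$.

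When $j\ge2$ paths remain, choose one endpoint of each, and join the two chosen endpoints with the largest $Y$. Close the last path. Let $Y_*$ be the maximum of $Y_-$ over all pairs of cities. Since $\iint q=1$ and $|\log q|\le C\beta$, we have $\iint\log q\ge-C\beta^2$. Hoeffding's inequality and a union bound then give $\E Y_*^2\le Cn^2$. Thus the exceptional event, and the steps with $j<3N/n^3$, contribute $o(N)$ in expectation.

The other steps with $j<3Nn^{-c_1}$ contribute at most $6Nn^{-c_1}(\log n)^3=o(N)$. The remaining steps with $j\le\varepsilon N$ contribute at most $\sum_{j\le\varepsilon N}C_1\log(3N/j)$. Each step with $j>\varepsilon N$ contributes at most $C\log(1/\varepsilon)$, and their expected number is at most $\varepsilon N$.
\end{proof}

\section{The reduction to a homogeneous problem}\label{reduction}

According to~\eqref{llt3}, the number of good edges at a city still depends on its position. We remove this dependence by subtracting a further term $F_N(x)+F_N(y)$ from $W$. The mean of this term will be $\Delta$.

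It suffices to prove Theorem~\ref{main} along subsequences on which $\beta$ converges to some $\beta_*\in[0,\beta_0]$. We fix such a subsequence.

\begin{thm}\label{gauge}
There are sets $\Lambda_N\subset[0,1]^d$ and functions $F_N$, bounded in $L^2(\nu)$, with $\nu(\Lambda_N)\to1$ and $2\int F_N\,d\nu\to\Delta(\beta_*)$, such that the weights
\[
\ell(x,y)=W(x,y)-F_N(x)-F_N(y)
\]
have the following properties for all $t\in\mathbb R$ and $k\ge3$.
\begin{enumerate}
\item[(a)] The function $D_t(x)=\one_{\Lambda_N}(x)\,N\nu\{y\in\Lambda_N:\ell(x,y)>t\}$ satisfies $\|D_t-e^{-t}\|_{L^1(\nu)}\to0$.
\item[(b)] $N^{k-1}\nu^k\big(x_i\in\Lambda_N\text{ and }\ell(x_i,x_{i+1})>t\text{ for all }i\bmod k\big)\to0$.
\end{enumerate}
\end{thm}

\begin{proof}
We first solve a Gaussian version of~\eqref{q}, which is known to have a closed form~\cite{JMPC}. In this part all one-dimensional quantities are taken at $\beta_*$. Let $\xi,\eta$ be independent centered Gaussian processes indexed by $L^2_0$, each with the scalar product as its covariance.

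Let $B$ be a self-adjoint Hilbert--Schmidt operator with orthonormal eigenvectors $e_j$ and eigenvalues $b_j$. Define $\rho_j\in(-1,1)$ by $b_j=\rho_j/(1-\rho_j^2)$, and put
\begin{align*}
F_B(\xi)&=\sum_j\Big[\tfrac12b_j\rho_j\,\xi(e_j)^2+\tfrac14\log(1-\rho_j^2)\Big],\\
M_B(\xi,\eta)&=\exp\Big(\sum_jb_j\,\xi(e_j)\eta(e_j)-F_B(\xi)-F_B(\eta)\Big).
\end{align*}
The $j$-th factor of $M_B$ is the density of a standard Gaussian pair of correlation $\rho_j$ with respect to an independent pair. The partial products form a martingale with second moments bounded by $\prod_j(1-\rho_j^2)^{-1}<\infty$. Hence $M_B\in L^2$, and its average over either argument is one. Direct substitution gives $2\E F_B=\tr\Psi(B)$. Under the density $M_A$, the cross-covariance of $\xi$ and $\eta$ is $T$.

The bilinear sum in $M_B$ is linear in $B$: it is the image of $B$ under the isometry which sends $e\otimes e'$ to $\xi(e)\eta(e')$. Consequently
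\be\label{sinkhorn}
M_A\,e^{-(\xi(g)+\eta(g))^2/2+\lambda(\xi(v)+\eta(v))^2/2}=M_{A+P}\,e^{F(\xi)+F(\eta)},
\ee
where
\[
F=F_{A+P}-F_A+\tfrac12\big[\lambda\,\xi(v)^2-\xi(g)^2\big],\qquad2\E F=\Delta(\beta_*).
\]

Let $\bar F$ be obtained by truncating the two series in $F$. It is a polynomial in finitely many variables $\xi_i=\xi(\varphi_i)$, where we take $\varphi_1=g$ and $\varphi_2=v$. The coefficients of the series are summable, so $\E e^{k|F-\bar F|}\to1$ for every $k$ as the truncation is removed. Let $\Lambda$ be a box $\{\max_i|\xi_i|\le K\}$, and set
\begin{align*}
J(\xi,\eta)&=\tfrac12\lambda(\xi_2+\eta_2)^2-\bar F(\xi)-\bar F(\eta),\\
\Phi(\xi,\eta)&=\one_\Lambda(\xi)\one_\Lambda(\eta)\,e^{J(\xi,\eta)-(\xi_1+\eta_1)^2/2},\qquad S(\xi)=\E_\eta[M_A\Phi].
\end{align*}
Fix $\varepsilon>0$. By~\eqref{sinkhorn} and the Cauchy--Schwarz inequality, we can choose first the truncation and then $K$ so that
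\be\label{approx}
\E|S-1|\le\varepsilon,\qquad\|F-\bar F\one_\Lambda\|_2\le\varepsilon,\qquad\mathbb P(\xi\notin\Lambda)\le\varepsilon .
\ee

We return to the cube. Put $\xi_1(x)=G(x)$, $\xi_2(x)=V(x)$ and $\xi_i(x)=d^{-1/2}\sum_k\varphi_i(x^k)$ for $i\ge3$. Define
\[
\Lambda_N=\{x:\xi(x)\in\Lambda\},\qquad F_N(x)=(\bar F\one_\Lambda)(\xi(x)),
\]
and let $S_N(x)$ be the conditional mean of $\Phi(\xi(x),\xi(y))$ given $x$, under $Q$. By the central limit theorem, $\nu(\Lambda_N)$ and the first two moments of $F_N$ tend to their Gaussian counterparts.

Moreover, $S_N$ converges in law to $S$. Indeed, these variables are uniformly bounded. The $j$-th moment of $S_N$ is the mean of $\prod_{l\le j}\Phi(\xi(x),\xi(y_l))$, with $y_1,\dots,y_j$ conditionally independent given $x$. The vectors $\xi(x),\xi(y_1),\dots,\xi(y_j)$ obey a joint central limit theorem. The limiting cross-covariances are given by $T$ between $x$ and $y_l$, and by $T^2$ between distinct $y_l$. These are the covariances of $j$ conditionally independent samples from $M_A$, so all moments converge.

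By Lemma~\ref{weights}, on $\Lambda_N\times\Lambda_N$ the event $\{\ell>t\}$ lies between two events of the form $\{Y>t-J\pm o(1)\}$. As $J$ is bounded there, (b) follows from Lemma~\ref{cycles}. Next, partition $\Lambda$ into finitely many cells so that $J$ has arbitrarily small oscillation on each pair of cells, and apply~\eqref{llt3} to each pair. We find, uniformly over functions $0\le a\le1$,
\[
\int aD_t\,d\nu=e^{-t}\int aS_N\,d\nu+o(1).
\]
Thus $D_t-e^{-t}S_N\to0$ in $L^1$, and~\eqref{approx} gives $\limsup\|D_t-e^{-t}\|_1\le\varepsilon e^{-t}$.

Finally let $\varepsilon$ tend to zero sufficiently slowly with $N$. This gives all the assertions for rational $t$, and monotonicity gives them for every $t$.
\end{proof}

We record two consequences of~\eqref{dom}. The function $\Xi=1+V^2+|F_N|$ is bounded in $L^2(\nu)$, and $\ell_\pm\le C[Y_\pm+\Xi(x)+\Xi(y)]$. Let $\mathcal E$ be any random set of edges, of maximum degree at most two, with $\E|\mathcal E|\le\varepsilon N$ and $\varepsilon\le1$. By Cauchy--Schwarz, the expected sum of $\Xi$ over its endpoints is at most $C\sqrt\varepsilon N$. By~\eqref{llt2}, $\E\sum_{\mathcal E}Y_+\le\varepsilon KN+Ce^{-K}N$ for every $K\ge0$. Therefore
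\be\label{small}
\E\sum_{\mathcal E}\ell_+\le C\sqrt\varepsilon\,N .
\ee
In the same way, the edges added in Lemma~\ref{patch} satisfy
\be\label{join}
\E\sum\ell_-\le(C\sqrt\varepsilon+o(1))N .
\ee

\section{The explicit solution of the reduced problem}\label{solution}

Let $\mathcal T$ be the infinite tree with root $o$ in which the edges from each vertex to its children carry the points of an independent Poisson process of intensity $e^{-s}ds$ on $\mathbb R$. Let $\mathcal T_t$ be the component of the root formed by the edges of weight greater than $t$.

For fixed $t$, put $\Lambda'_N=\{x\in\Lambda_N:D_t(x)\le e^{-t}+1\}$. Let $\mathcal G_t$ be the weighted graph on $[N]$ whose edges are the pairs with both points in $\Lambda'_N$ and with $\ell_{ij}=\ell(x_i,x_j)>t$.

\begin{lem}\label{local}
We have $\nu(\Lambda'_N)\to1$. The weighted ball of any fixed radius around the vertex $1$ in $\mathcal G_t$ converges in law to the corresponding ball of $\mathcal T_t$. The degree of this vertex has bounded moments.
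\end{lem}

\begin{proof}
By (a), both the measure of $\Lambda_N\setminus\Lambda'_N$ and the integral of $D_t$ over it tend to zero. By symmetry of $\ell$, (a) remains true with $\Lambda_N'$ in place of $\Lambda_N$, for all thresholds at least $t$. All neighborhoods now have measure $O(1/N)$, which bounds the moments.

Explore the ball breadth first. When a vertex at $x$ is processed, the undiscovered points are independent and uniform outside the neighborhoods of the vertices already processed. Up to $o(1)$ in total variation, the new neighbors form a Poisson process of intensity $N\nu$ on the part of the neighborhood of $x$ outside these earlier neighborhoods.

The omitted intensity tends to zero in probability. Indeed, a point in the omitted part would close a cycle of bounded length, attached to the root by a path. Integrating out the path with the bound on $D_t$ leaves the quantity in (b). For the same reason the ball is a tree with probability tending to one. Finally, the positions of the vertices at any fixed depth have an intensity bounded by a constant times $\nu$. By (a), the weights of their new edges therefore converge to independent Poisson processes of intensity $e^{-s}\one_{s>t}\,ds$.
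\end{proof}

Following~\cite{Aldous}, we solve the cavity equations on $\mathcal T$. They read
\be\label{cavity}
X_{i\to j}=\text{the second largest of }\{\ell_{ik}-X_{k\to i}:k\sim i,\ k\ne j\}.
\ee
Call $\ell_{ik}-X_{k\to i}$ the \emph{offer} of $k$ to $i$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $\mathbb R^+$. If the incoming fields are independent copies of $X$, with $\E e^{-X}=b$, then the offers form a Poisson process of intensity $be^{-s}ds$. The $k$-th largest has the law of $\log(b/\Gamma_k)$. Since $\E\Gamma_2=2$, the law of
\[
X=\log(\sqrt2/\Gamma_2)
\]
is a fixed point of~\eqref{cavity}. Kolmogorov's extension theorem provides fields with this law directed toward the root, and~\eqref{cavity} then defines the others.

We shall use the following symmetry. Under the measure $\E\sum_{j\sim o}$, the edge $\{o,j\}$ has a weight distributed as $e^{-s}ds$, and its two sides are independent copies of $\mathcal T$ with their inward fields. This measure is thus invariant under the exchange of $o$ and $j$.

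Call the edge $\{i,j\}$ \emph{selected} if $\ell_{ij}>X_{i\to j}+X_{j\to i}$. Equivalently, the offer of $j$ is one of the two largest offers to $i$. Each vertex has exactly two selected edges. Given the offers to the root, the corresponding incoming fields have the law of $X$ tilted by $e^{-X}$, which is the law of $\log(\sqrt2/\Gamma_3)$. As $\E\log\Gamma_k=-\gamma+\sum_{i<k}1/i$, we get
\be\label{primal}
\frac12\,\E\sum_{j:\ \{o,j\}\text{ selected}}\ell_{oj}=\log2-\frac{\E\log\Gamma_1+\E\log\Gamma_2}{2}-\E\log\Gamma_3=\kappa .
\ee

Let $\alpha_i$ be the mean of the second and third largest offers to $i$, denoted $a_i$ and $b_i$. On a selected edge $X_{j\to i}=b_j$, so $\ell_{ij}\ge a_i+b_j$. On any other edge $X_{j\to i}=a_j$, so $\ell_{ij}\le b_i+a_j$. Exchanging $i,j$ and averaging, we see that $\ell_{ij}-\alpha_i-\alpha_j$ is nonnegative on selected edges and nonpositive on the others. With the symmetry above, \eqref{primal} becomes
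\be\label{dual}
2\,\E\alpha_o+\frac12\,\E\sum_{j\sim o}(\ell_{oj}-\alpha_o-\alpha_j)_+=\kappa .
\ee

We can now prove the following.

\begin{thm}\label{reduced}
For the weights of Theorem~\ref{gauge}, $\ N^{-1}\E\sum_{\{i,j\}\in\hM}\ell_{ij}\to\kappa$.
\end{thm}

\begin{proof}
Call a function of a vertex or an edge \emph{local} if it is bounded, depends only on a ball of fixed radius formed by edges above a fixed threshold, and is continuous in their weights. On a finite graph we set it to zero when this ball is not a tree. Local functions are dense in $L^2$ of the law of $\mathcal T$, and in $L^1$ of the edge measure restricted to $|\ell_{oj}|\le K$. Fix a small $\varepsilon>0$.

\emph{Upper bound.} Truncate the $\alpha_i$ to $[-K,K]$. If $\alpha_o,\alpha_j\le K$, the corresponding summand in~\eqref{dual} does not increase. Otherwise it becomes at most $(\ell_{oj})_+$. By symmetry and dominated convergence, the left side of~\eqref{dual} is then at most $\kappa+\varepsilon$ for large $K$.

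Next replace the truncated variables by their conditional means given the weighted tree. By Jensen's inequality the left side does not increase. By symmetry, the new values at $o$ and $j$ are the same function of the tree seen from $o$ and from $j$. Only edges with $\ell_{oj}>-2K$ contribute, and their number is in $L^2$. So we may approximate this function in $L^2$ by a local function $\bar\alpha$, with values in $[-K,K]$ and threshold $t\le-2K$, for which the left side of~\eqref{dual} is at most $\kappa+2\varepsilon$.

Evaluate $\bar\alpha$ on $\mathcal G_t$. For $K'>0$, let $\mathcal E$ be the set of edges of $\hM$ which have weight greater than $K'$ or an endpoint outside $\Lambda'_N$. Then $\E|\mathcal E|\le(e^{-K'}+o(1))N$, and
\[
\sum_{\hM}\ell_{ij}\le2\sum_i\bar\alpha_i+\sum_{\mathcal G_t}\big(\min(\ell_{ij},K')-\bar\alpha_i-\bar\alpha_j\big)_++\sum_{\mathcal E}\big((\ell_{ij})_++2K\big).
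\]
By Lemma~\ref{local}, the first two terms have total mean at most $(\kappa+2\varepsilon+o(1))N$. By~\eqref{small}, the last has mean at most $\varepsilon N$ when $K'$ and $N$ are large.

\emph{Lower bound.} Let $z_{ij}$ be the conditional probability, given the weighted tree, that $\{i,j\}$ is selected. Its sum at each vertex is two. Set it to zero when $|\ell_{ij}|>K$, with $K$ large. Then approximate it in $L^1$ by a symmetric local function with values in $[0,1]$ which also vanishes for $|\ell_{ij}|>K$. If $s_i$ are the resulting vertex sums, divide the value on $\{i,j\}$ by $\max(1,s_i/2,s_j/2)$. This last change has $L^1$ norm at most $2\E(s_o-2)_+$, which is as small as we wish for fixed $K$.

Apply the same rule on $\mathcal G_t$, with $t$ the threshold of the local function. Also set the value to zero on all edges which lie on a cycle of length less than a fixed $k$. By (b), their expected number is $o(N)$. By~\eqref{primal} and Lemma~\ref{local}, for large $N$ we obtain a vector $\bar z$ in the polytope
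\be\label{polytope}
0\le z_{ij}\le1,\qquad\sum_jz_{ij}\le2,
\ee
such that $\E\sum\bar z_{ij}\ge(1-\varepsilon)N$ and $\E\sum\bar z_{ij}\ell_{ij}\ge(\kappa-\varepsilon)N$, the sums being over edges. Its support has no cycle shorter than $k$.

At an extreme point of~\eqref{polytope}, the fractional edges form disjoint odd cycles and have value $1/2$. To recall why, note that a saturated vertex which meets a fractional edge meets at least two. Extremality requires at least as many such vertices as fractional edges. So these edges form disjoint cycles of saturated vertices. Extremality excludes even cycles, and saturation then forces the value $1/2$.

Write $\bar z$ as the mean of a random extreme point. Replace each fractional cycle by a uniformly chosen maximum matching of that cycle. The result has maximum degree at most two. Delete a uniformly chosen edge from each of its cycles. We obtain disjoint paths, in which each edge appears with conditional probability between $(1-1/k)^2\bar z_{ij}$ and $\bar z_{ij}$.

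Take $k$ large in terms of $K$ and $\varepsilon$. The paths then have expected weight at least $(\kappa-2\varepsilon)N$. Their expected number, counting isolated vertices, is at most $2\varepsilon N$. By Lemma~\ref{patch} and~\eqref{join}, they extend to a Hamiltonian cycle of expected weight at least $(\kappa-C\sqrt\varepsilon-o(1))N$. Letting $\varepsilon\to0$ in both bounds completes the proof.
\end{proof}

\section{Average optimal cost}\label{AOC}

\begin{proof}[Proof of Theorem~\ref{main}]
By~\eqref{W} and the definition of $\ell$, every Hamiltonian cycle satisfies
\[
E(h)=Nf(U)+\frac{f'(U)}{\beta d}\Big[\sum_{h}\ell_{ij}-Nm+2\sum_i\big(F_N(x_i)+\beta\sqrt d\,V(x_i)\big)\Big].
\]
Take $h=\hM$ and average. The function $V$ has mean zero. Theorems~\ref{gauge} and~\ref{reduced}, with the continuity of $\Delta$, give~\eqref{formula} along every subsequence on which $\beta$ converges. This proves the theorem.
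\end{proof}

The thermal law also describes the optimal cycle itself: the coordinate pairs of a typical edge have empirical distribution close to $q$.

\begin{cor}
Under the assumptions of Theorem~\ref{main}, for every bounded measurable symmetric $\psi$ on $[0,1]^2$,
\[
\frac1N\,\E\sum_{\{i,j\}\in\hM}\Big|\frac1d\sum_{k=1}^d\psi(x_i^k,x_j^k)-\iint q\,\psi\Big|\longrightarrow0 .
\]
\end{cor}

\begin{proof}
By~\eqref{formula}, $\E\sum_{\hM}W=O(N)$. By~\eqref{dom} and~\eqref{llt2} the same holds for $W_+$, hence for $W_-$. So all but an expected $O(N/K)$ edges of $\hM$ have $W>-K$ and $|V|\le K$ at both ends. By Lemma~\ref{weights}, these edges have $Y>-K'$, where $K'$ depends on $K$. By~\eqref{tilt} and Hoeffding's inequality, the expected number of pairs of cities with $Y>-K'$ and a deviation greater than $\varepsilon$ is at most $CN\sqrt n\,e^{K'-c_\psi\varepsilon^2d}=o(N)$.
\end{proof}

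\subsection{The low temperature region}

Take $\phi=|x-y|^r$, and let $U_\infty=1/(r+1)$ for $r\ge1$ and $U_\infty=2^{-r}$ for $0<r\le1$. These are the one-dimensional constants of~\cite{CV}.

\begin{thm}\label{leading}
As $\beta\to\infty$, $U$ increases to $U_\infty$, and $R$ increases to a limit $R_\infty$ which is infinite for $r\ne1$ and equals $\log2$ for $r=1$. Let $w_{ij}=\|x_i-x_j\|_r^p$ with $p>0$. If $N,d\to\infty$ and $(\log N)/d\to R_*\in[0,\infty]$, then
\[
\frac{\E[E(\hM)]}{N\,d^{p/r}}\longrightarrow\begin{cases}U(\beta)^{p/r},\ \text{where }\beta\ge0\text{ and }R(\beta)=R_*,&\text{if }R_*<R_\infty,\\[2pt]U_\infty^{p/r}&\text{if }R_*\ge R_\infty.\end{cases}
\]
\end{thm}

\begin{proof}
Put $b(x)=|2x-1|^r/2$ for $r\ge1$, and $b(x)=2^{-r-1}+r2^{1-r}(|x-\frac12|-\frac14)$ for $r<1$. The triangle inequality, with convexity or concavity, gives $\phi(x,y)\le b(x)+b(y)$, and $2\int b=U_\infty$. Equality holds for the coupling $y=1-x$ if $r\ge1$, and for $y=x+\frac12\bmod1$ if $r<1$. Averaging these couplings over the cells of a fine grid gives couplings of finite entropy. So~\eqref{gibbs} implies $U\to U_\infty$.

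It follows that every weak limit of $q$ is supported on the equality set. For $r\ne1$ this set has area zero. For $r=1$ it consists of the pairs on opposite sides of $1/2$, and has area $1/2$. Lower semicontinuity of entropy gives $R_\infty=\infty$ and $R_\infty\ge\log2$, respectively. For $r=1$, inserting the uniform law on the equality set in~\eqref{gibbs} gives $R\le\log2$.

The case $R_*<R_\infty$ follows from Theorem~\ref{main}, since $\beta d\ge cn$. Suppose $R_*\ge R_\infty$. For all but an expected $o(N)$ cities, $d^{-1}\sum_kb(x_i^k)\le U_\infty/2+\varepsilon$. This gives the upper bound. For the lower bound fix $\beta>0$, and split the labels into groups of sizes between $N_0=\lfloor e^{dR(\beta)}\rfloor$ and $2N_0$. Apply Theorem~\ref{main} to each group, delete one edge from each cycle, and concatenate. The lower limit is at least $U(\beta)^{p/r}$. Now let $\beta\to\infty$.
\end{proof}

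Thus, for the Manhattan distance, the limiting length per city and per coordinate reaches its one-dimensional value $1/2$ exactly when $R_*\ge\log2$. The transition is caused by the degeneracy of the one-dimensional problem at $r=1$.

\subsection{The Euclidean problem for $\log N=O(d)$}

\begin{thm}\label{euclid}
Let $w_{ij}=\|x_i-x_j\|_2^p$ with $p\ne0$, and let $N\to\infty$ with $\log N=O(d)$. Use the one-dimensional model with $\phi=(x-y)^2$. Let $\beta$ solve~\eqref{beta}, with $\beta p>0$ for the MaxTSP and $\beta p<0$ for the MinTSP. Then the optimal cycle $\hat h$ satisfies
\be\label{euclidformula}
\frac{\E[E(\hat h)]}{N\,(dU)^{p/2}}=1+\frac{p}{2\beta Ud}\Big[-\frac12\log(2\pi\beta^2\chi d)+\kappa+\Delta(\beta)+o(1)\Big],
\ee
where $\Delta$ is given by~\eqref{Delta} with $\lambda=\beta(p-2)/(2U)$.
\end{thm}

\begin{proof}
The reflection $y\mapsto1-y$ in~\eqref{gibbs} shows that $R$ is even. By Theorem~\ref{leading} it is unbounded, so $\beta$ exists and stays bounded. For the MaxTSP with $p>0$, apply Theorem~\ref{main} directly. In the other cases, change the sign of the weights for the MinTSP, and the sign of $\phi$ when $\beta<0$. The outer function is then increasing. These changes leave $q$, $\chi$, $\lambda$, $v\otimes v$ and $g\otimes g$ as stated, and give~\eqref{euclidformula}.

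For $p<0$ we must also make the outer function bounded. Replace $s^{p/2}$ by $\max(s,\varepsilon)^{p/2}$, with $\varepsilon$ below all the values of $U$ in question. A ball of radius $\sqrt{\varepsilon d}$ has volume at most $(2\pi e\varepsilon)^{d/2}$. Integration in polar coordinates bounds the expected total change of the normalized weights by $2N^2\varepsilon^{p/2}(2\pi e\varepsilon)^{d/2}$ for large $d$. For small $\varepsilon$ this is $O(e^{-d})$, which is negligible.
\end{proof}

\subsection{The high temperature region}

When $d\gg\log N$ we have $\beta\to0$, so $\Delta\to0$ and $\beta^2\chi d\sim2\log N$. The remaining quantities can be expanded in powers of $\beta$. For $\phi=(x-y)^2$, put $\hat x=\sqrt{12}\,(x-\frac12)$ and $\theta=\beta/6$. Equation~\eqref{q} gives
\[
\log q=-\theta\hat x\hat y-\tfrac12\theta^2(\hat x^2+\hat y^2-1)+O(\theta^4).
\]
Since $\int\hat x^4dx=9/5$ and $R'=\beta U'$,
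\[
6U=1+\theta-\tfrac{19}{25}\theta^3+O(\theta^5),\qquad R=\tfrac12\theta^2-\tfrac{57}{100}\theta^4+O(\theta^6).
\]
For example, take $p=2$ and $d\gg(\log N)^{3/2}$, and set $z=\sqrt{2(\log N)/d}$. Then $dz^6\to0$, and~\eqref{euclidformula} becomes
\be
\frac{\E[E(\hM)]}{N}=\frac d6\Big(1+z-\frac{19}{100}z^3\Big)+\frac{\kappa-\frac12\log(4\pi\log N)+o(1)}{6z}.
\ee

\section{Conclusions}\label{end}

For $N\to\infty$ and $\log N=O(d)$, formula~\eqref{euclidformula} gives the average optimal cost of the Euclidean MaxTSP and MinTSP in the cube through the constant correction. Its terms have separate origins. The one-dimensional energy $U$ gives the leading order, and the specific heat $\beta^2\chi$ enters the logarithm. The competition for links on the Poisson tree gives $\kappa$. The inequivalence of the cities gives $\Delta$.

We have not obtained a rate for the remainder. When $d\to\infty$ with $d\ll\log N$, and at or beyond the Manhattan transition, Theorem~\ref{leading} gives only the leading term of the maximal cost. The corrections there would require a replacement for~\eqref{doeblin}, whose constant degenerates as $\beta\to\infty$.

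\appendix

\section{A reverse hypercontractive inequality}\label{AppA}

For completeness we prove~\eqref{reverse}, a case of the results of~\cite{MOS}. Define $s\in(0,1)$ by $(1-s)^2=1-\delta$, and put $\sigma=s/(1-s)$ and $\rho=1-\delta$. We claim that, for bounded $a,b\ge0$ on $[0,1]$,
\be\label{two}
\langle a,Tb\rangle\ge\|a\|_s\|b\|_s .
\ee
We may assume $a=1+z$ with $\int z=0$. By~\eqref{doeblin}, the reverse H\"older inequality and Jensen's inequality,
\[
\langle a,Tb\rangle=\langle1+\rho z,\widetilde Tb\rangle\ge\|1+\rho z\|_{-\sigma}\|b\|_s .
\]
For real $z\ge-1$ we have
\[
\frac{(1+\rho z)^{-\sigma}-1}{\sigma}+\rho z\le\frac{1-(1+z)^s}{s}+z .
\]
Indeed, both sides vanish at zero, and their derivatives are $\rho[1-(1+\rho z)^{-1/(1-s)}]$ and $1-(1+z)^{-(1-s)}$. For $z>0$ the first is at most the second, by $1+\rho z\le1+z$ and $\rho(1-y^{1/\rho})\le1-y$. For $z<0$ both are negative, and the first has the smaller modulus, by $1+\rho z\ge(1+z)^\rho$. Integration and convexity give
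\[
\int(1+\rho z)^{-\sigma}\le1+\frac\sigma s\Big(1-\int a^s\Big)\le\Big(\int a^s\Big)^{-\sigma/s},
\]
which proves~\eqref{two}. Applying it to one coordinate pair at a time gives $Q[ab]\ge\|a\|_s\|b\|_s$ on the cube. Indicator functions give~\eqref{reverse} with $C=2/s$.

\section{The one-dimensional problem at positive temperature}\label{AppB}

This appendix justifies the names of $U$ and $R$, and is not used in the proofs. For continuous $\phi$, Mukherjee~\cite{Mukherjee} proved that
\[
\frac1N\log\Big[\frac1{N!}\sum_{\sigma\in\mathcal S_N}e^{\beta\sum_i\phi(i/N,\sigma(i)/N)}\Big]
\]
converges to the right side of~\eqref{gibbs}. The grid may be replaced by ordered uniform points, which almost surely approach it uniformly.

The sum may also be restricted to cyclic permutations. Indeed, the proportion of permutations with more than $\varepsilon N$ cycles is superexponentially small. Each of the others becomes cyclic when its cycles are cut and concatenated. This changes the cost by $O(\varepsilon N)$, and the map is at most $\sum_{k\le\varepsilon N}\binom Nk$-to-one.

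Hence, in $d=1$ with weights $\phi(x_i,x_j)$, the mean of $e^{\beta E(h)}$ over Hamiltonian cycles is $e^{N(\beta U-R)+o(N)}$. By convexity in $\beta$, the Gibbs average of $E(h)/N$ tends to $U$. The entropy per city falls short of that of the uniform law on cycles by $R+o(1)$.

\end{document}
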